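# Lower and typical VC-dimensions of nondeterministic finite automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Kjos-Hanssen, Felix, Kim, Lamb and Takahashi introduced the lower VC-dimension of nondeterministic finite automata: the largest $m$ such that $q$-state automata shatter *every* set of $m$ binary words of length $n$. We show that it equals $q^{2-o(1)}$ whenever $2\log q+4\le n\le q^{o(1)}$. Nevertheless it is $O(q^2/\log q)$ for all $n\ge 2\log q+4$, whereas the upper VC-dimension is $\Theta(q^2)$.

For typical sets of such words we find the exact order,
$$\frac{q^2}{\max(1,\;3\log q-n)},$$
outside a window of $O(\log\log q)$ lengths around $3\log q$. The main step is to show that an automaton which rejects a random set of short words must behave like a nonadaptive group test.

## Introduction

Take the words $00$ and $11$. An automaton with one state can accept any subset of them, since each of its two loops may be present or absent. It cannot do the same for $01$ and $10$. So it matters which words we try to shatter, and we may ask how much it matters when there are many states.

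Write $B_n=\{0,1\}^n$ and $\log=\log_2$. An NFA has one initial state and any set of accepting states. We use $\varepsilon$-moves in constructions, since they can be removed without adding states.

**Definition 1.** A set $S\subseteq B_n$ is *$q$-shattered* if every $F\subseteq S$ equals $L(M)\cap S$ for some NFA $M$ with at most $q$ states. The numbers
$$VC^{\rm upper}_{n,q}\ \ge\ VC^{\rm typ}_{n,q}\ \ge\ VC^{\rm lower}_{n,q}$$
are the largest $m\le 2^n$ such that, respectively, at least one, at least half, or all of the $m$-element subsets of $B_n$ are $q$-shattered.

The upper and lower dimensions were defined and tabulated for small parameters by Kjos-Hanssen et al. [10]. The lower one is an instance of Romanik's testing dimension [14].

The order of the upper dimension is known. Counting automata, as Ishigami and Tani do [9], gives $VC^{\rm upper}_{n,q}\le 2q^2+q$. The extended version of [10] gives a quadratic lower bound, and shows that all of $B_n$ is shattered when $n\le 2\log q-2$. For the lower dimension, the only general estimates we know of are the counting bound and the bound of about $q/n$ obtained by giving each word its own path.

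Throughout, $q$ is sufficiently large and implied constants are absolute.

**Theorem 2 (Main theorem).** *Let $n\ge 2\log q+4$.*

*(a) $VC^{\rm lower}_{n,q}=O(q^2/\log q)$.*

*(b) If $n\le q^{1/5}$, then*
$$VC^{\rm lower}_{n,q}=\Omega\left(\frac{q^2}{(n-2\log q)\log q}\right).$$

*(c) If $|n-3\log q|\ge 12\log\log q$, then*
$$VC^{\rm typ}_{n,q}=\Theta\left(\frac{q^2}{\max(1,\;3\log q-n)}\right).$$

Thus, near $n=2\log q$, a bounded number of extra letters divides the lower and typical dimensions by a factor of order $\log q$. The typical dimension recovers near $n=3\log q$. In particular, the monotonicity in $n$ conjectured in [10] for the upper dimension fails for typical sets. The lower dimension does not recover, and it eventually falls further.

**Theorem 3.** *If $J$ is an integer with $2\le J\le\frac1{30}\log q$, and $n\ge 3\cdot 7^J\log q$, then*
$$VC^{\rm lower}_{n,q}=O\left(\frac{q^2}{\log q}\cdot\frac{\log J}{J}\right).$$

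| word length $n$ | lower | typical | upper |
|---|---|---|---|
| $n\le 2\log q-2$ | $2^n$ | $2^n$ | $2^n$ |
| $4\le n-2\log q=O(1)$ | $q^2/\log q$ | $q^2/\log q$ | $q^2$ |
| $\alpha\log q$, $2<\alpha<3$ | $q^2/\log^2q$ to $q^2/\log q$ | $q^2/\log q$ | $q^2$ |
| $\alpha\log q$, $\alpha>3$ | $q^2/\log^2q$ to $q^2/\log q$ | $q^2$ | $q^2$ |
| $q^\alpha$, $0<\alpha\le 1/5$ | $q^{2-\alpha}/\log q$ to $q^2\log\log q/\log^2q$ | $q^2$ | $q^2$ |

Table 1: Orders of magnitude, for fixed $\alpha$. The first row and the last column were known.

**Connection to separating words and partial functions.** The Separating Words problem [4, 15] concerns shattering two words. Our results concern many words at once. Corollary 5 shows that any labelling of any $m$ words of length $n$ is consistent with an NFA having $O(\sqrt{mn\log m}+n^4\log m)$ states. Counting shows that $\Omega(\sqrt m)$ states may be needed.

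In the other direction, take $q=\lfloor 2^{n/2}/4\rfloor$ in Theorem 2(a). It says that a Boolean function specified on only an $O(1/n)$ fraction of $B_n$ can require $\Omega(2^{n/2})$ states, the same order as the hardest total function. For circuits, in contrast, the cost shrinks in proportion to the specified fraction [12].

**Remark 1.** The bounds on the lower dimension match up to a constant only when $n-2\log q$ is bounded. We do not determine its exponent when $n$ is a fixed power of $q$.

We use two standard automata, each with $2^{d+1}-1$ states indexed by the words of length at most $d$. In the *prefix tree* of depth $d$, state $x$ is reached by exactly the word $x$. In the *suffix tree* of depth $d$, state $z$ accepts exactly the word $z$. Joining their leaves by $\varepsilon$-moves gives an NFA for any subset of $B_{2d}$, as in Gruber and Holzer [8].

A *$\rho$-random* set contains each point independently with probability $\rho$. "With high probability" means with probability tending to $1$ as $q\to\infty$.

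## Shattering every set

We read a word until few members of $S$ remain possible, and then identify it by hashing the rest. Permutation automata provide the hash functions. Their analysis uses the coincidence-counting method of Broder and Shamir [3].

**Lemma 1.** Let $r\ge16n^4$. On $r$ states, choose a start state and a permutation for each letter, uniformly and independently. Let $h(u)$ be the state reached by $u$. If $u\ne v$ and $|u|=|v|\le n$, then $\Pr[h(u)=h(v)]\le 4/r$.

*Proof.* A common suffix can be cancelled because the letters act bijectively. A common prefix can be cancelled because the state it reaches is uniform and independent of the permutations. So assume that $u$ and $v$ differ in their first letters and in their last letters.

Follow $u$ and then $v$ from the start state, revealing transitions as they are needed. Call a step *free* if it reveals a transition, and a *coincidence* if it is free and enters a state already visited. A free step is uniform on at least $r-2n\ge r/2$ states. Hence the probability of two or more coincidences is at most
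$$\binom{2n}{2}(4n/r)^2\le 2/r.$$

Suppose there is at most one coincidence and $h(u)=h(v)=z$. Two different revealed transitions enter $z$. So there is exactly one coincidence, it enters $z$, and $z$ is not the start state. The start state is therefore never re-entered, and the first step of $v$ is free.

If the coincidence occurred while reading $u$, every step of $v$ would enter a new state, and $v$ could not end at $z$. So $u$ follows a simple path, and no transition out of $z$ has been revealed when $v$ begins. The run of $v$ enters new states until its coincidence at $z$, and any later steps again enter new states. Thus the last step of $v$ is free and enters $h(u)$. This has probability at most $2/r$. ☐

**Theorem 4.** *Let $S\subseteq B_n$, and let $0\le d\le n$, $\theta\ge2n^4$ and $k\ge1$ be integers. Call a word $x$ heavy if $|x|<n-d$ and more than $\theta$ members of $S$ begin with $x$. Let $H$ be the number of heavy words. Then there is $E\subseteq S$ with $|E|\le2^{-k}|S|$ such that every $F\subseteq S\setminus E$ equals $L(M)\cap S$ for an NFA with at most*
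$$2H+2^{d+1}+8\theta k$$
*states.*

*Proof.* Prefixes of heavy words are heavy. So the empty word and the one-letter extensions of heavy words form a tree automaton with $2H+1$ states. Every $w\in S$ factors uniquely as $xz$ with $x$ a leaf of this tree.

Add a suffix tree of depth $d$. For each $xz\in F$ whose leaf $x$ has length $n-d$, add an $\varepsilon$-move from $x$ to the suffix state $z$.

Every other leaf begins at most $\theta$ members of $S$. Take $k$ independent automata from Lemma 1 with $r=8\theta$, computing $h_1,\dots,h_k$. Reverse their transitions and make their start states accepting. State $s$ of the $j$th reversed automaton then accepts exactly the words $z$ with $h_j(z^R)=s$, where $z^R$ is the reversal of $z$.

For $xz\in S$ at such a leaf $x$, say that $j$ *isolates* $xz$ if $h_j(z^R)\ne h_j(y^R)$ for all other $xy\in S$. By Lemma 1 this has probability at least $1/2$. Fix the automata so that the set $E$ of these words isolated by no $j$ has size at most $2^{-k}|S|$.

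For each remaining $xz\in F$, choose an isolating $j$ and add an $\varepsilon$-move from $x$ to the state $h_j(z^R)$ of the $j$th automaton. Every $\varepsilon$-move we have added causes exactly one member of $S$ to be accepted. ☐

**Corollary 5.** *Every set of $m\ge2$ words of length $n$ is shattered by NFAs with $O(\sqrt{mn\log m}+n^4\log m)$ states.*

*Proof.* There are at most $m/\theta$ heavy words of each length. Take $d=0$, $k=\lfloor\log m\rfloor+1$ and $\theta=\max(2n^4,\lceil\sqrt{mn/k}\rceil)$. Then $E$ is empty. ☐

*Proof of Theorem 2(b).* Put $t=n-2\log q$ and
$$d=\lfloor\log q\rfloor-4,\quad k=\lfloor2\log q\rfloor+1,\quad \theta=\Big\lfloor\frac q{32k}\Big\rfloor,\quad m=\Big\lfloor\frac{q\theta}{8(t+10)}\Big\rfloor .$$
Then $\theta\ge2n^4$ and $m<2^k$. Let $S$ be any set of $m$ words. Fewer than $2^d$ words have length below $d$, and there are at most $t+10$ lengths in $[d,n-d)$. Hence
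$$H\le 2^d+(t+10)m/\theta\le 3q/16.$$
Theorem 4 gives $E=\emptyset$ and uses at most $3q/4$ states. ☐

## Combining automata and group testing

In the construction above, each word is accepted through one adjustable transition. We now show that, for short words, essentially every automaton works this way.

**Definition 6.** A set $N\subseteq B_n$ is *$k$-blocking* if it meets the concatenation $XY$ whenever $X\subseteq B_i$, $Y\subseteq B_{n-i}$ and $|X|=|Y|=k$.

If $k\ge n/\rho$, then a $\rho$-random set fails to be $k$-blocking with probability at most
$$(n+1)2^{nk}e^{-\rho k^2}\le(n+1)(2/e)^{nk}.\tag{1}$$

The next proof locates the step at which a run passes from few prefixes to few suffixes. The same device is used in lower bounds for monotone networks [13].

**Lemma 2.** For $n,k\ge1$ there is a list of at most $2^{4qkn^2}$ families, each consisting of at most $2q^2$ subsets of $B_n$ called *cells*, with the following property. If a $q$-state NFA $M$ rejects every word of some $k$-blocking set, then $L(M)\cap B_n$ is a union of cells from one family on the list.

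*Proof.* Let $X_{s,i}$ be the set of words of length $i$ that can lead from the initial state to $s$. Let $Y_{s,i}$ be the set of words of length $n-i$ accepted from $s$. Since $X_{s,i}Y_{s,i}\subseteq L(M)$, one of these two sets is *small*, meaning that it has at most $k$ elements.

Define $X'_{s,i}$ and $Y'_{s,i}$ by replacing every set that is not small by $\emptyset$. For every triple $(s,a,s')$, whether or not it is a transition of $M$, put
$$C_{s,a,s'}=\bigcup_{0\le i<n}X'_{s,i}\,a\,Y'_{s',i+1}.$$
This family is determined by $2qn$ small sets, each having at most $(2^n+1)^k\le2^{2nk}$ possible values. This bounds the length of the list.

If $(s,a,s')$ is a transition, its cell is contained in $L(M)$. Conversely, let $s_0,\dots,s_n$ be an accepting run on $w$. Take the largest $i<n$ for which $X_{s_i,i}$ is small; $i=0$ qualifies. Then $Y_{s_{i+1},i+1}$ is small, either because $i+1=n$ or because $X_{s_{i+1},i+1}$ is not small. So $w$ belongs to the cell of the transition $(s_i,w_{i+1},s_{i+1})$. ☐

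View the cells as pooled tests and the rejected words as defective items. A word can be accepted only if it lies in a test with no defective item. Items lying in no such test are called *totally disguised*. They underlie the group-testing lower bounds of Aldridge [1], Coja-Oghlan et al. [5], and Bay, Price and Scarlett [2].

In those results the tests are chosen before the defectives. Our automaton is chosen afterwards, so we need a probability small enough for a union bound over the whole list in Lemma 2. The next lemma supplies it. Step 3 of its proof is Aldridge's averaging argument, and the first two steps make exponential concentration possible.

We use the following case of Freedman's inequality [7], applied to the Doob martingale. If $D$ is a function of a $\rho$-random subset of a $U$-element set, and adding or removing one point changes $D$ by at most $c$, then
$$\Pr[D\le \mathbb ED-\lambda]\le\exp\left(-\frac{\lambda^2}{2\rho Uc^2+2c\lambda/3}\right).\tag{2}$$

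**Lemma 3.** Fix at most $K$ cells in a set $\Omega$ of size $U\ge4K$. Let $1\le\mu\le K$ be an integer, and put $\kappa=K/\mu$ and $\rho=\mu/U$. Independently, let $N_1$ consist of $\mu$ uniform draws with replacement from $\Omega$, and let $N_2$ and $R$ be $\rho$-random. Put $N=N_1\cup N_2$. Then the probability that the cells disjoint from $N$ cover $R\setminus N$ is at most
$$3\exp(-\mu e^{-310\kappa}).$$

*Proof. Step 1: few cells at each point.* Make the draws for $N_1$ one at a time. A cell is *live* until it is hit. A point is *crowded* while it lies in more than $8\kappa$ live cells.

Drawing a crowded point kills more than $8\kappa$ cells, so this happens fewer than $\mu/8$ times. As long as more than $U/4$ points are crowded, each draw is crowded with conditional probability at least $1/4$. The crowded set only shrinks. Therefore more than $U/4$ points remain crowded at the end with probability at most
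$$\Pr[\mathrm{Bin}(\mu,1/4)<\mu/8]\le e^{-\mu/32}.$$
Fix $N_1$ outside this event. The set $\Omega'$ of uncrowded points outside $N_1$ has size at least $U/2$.

*Step 2: few points in each cell.* Let $b=\lceil1/\rho\rceil\ge4$. Consider the nonempty intersections of live cells with $\Omega'$. Keep those of size below $2b$, and partition each of the others into sets with sizes in $[b,2b-1]$. Call the resulting sets *pieces*.

Every piece has size at most $3/\rho$, and every point lies in at most $8\kappa$ pieces. There are at most $K+8\kappa U/b\le9K$ pieces, and at most $K$ of them are singletons. So the set $W$ of points of $\Omega'$ lying in no singleton piece has size at least $U/4$.

Call $w\in W$ *disguised* if $w\notin N_2$ and every piece containing $w$ meets $N_2$. Such a point is outside $N$, and every cell containing it meets $N$. Let $D$ be the number of disguised points.

*Step 3: the expectation of $D$.* Let $w\in W$ lie in a piece $P$, and put $x=\rho|P|\le3$. As $|P|\ge2$, the set $P\setminus\{w\}$ meets $N_2$ with probability at least
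$$1-e^{-x/2}\ge x/4\ge e^{-4/x}.$$
These events are increasing, so Harris's inequality shows that they are positively correlated. They are also independent of whether $w\in N_2$. Hence
$$\Pr[w\text{ is disguised}]\ge\frac34\exp\Big(-\sum_{P\ni w}\frac4{\rho|P|}\Big).$$
The sums in the exponent add up, over all $w\in W$, to at most $36K/\rho=36\kappa U$. Their average is therefore at most $144\kappa$. By convexity,
$$\mathbb ED\ge\tfrac3{16}Ue^{-144\kappa}\ge2\eta U,\qquad\text{where }\eta=e^{-147\kappa}.$$

*Step 4: concentration.* Changing one point of $N_2$ changes $D$ by at most $1+8\kappa\cdot3/\rho\le25\kappa/\rho$. By (2),
$$\Pr[D\le\eta U]\le\exp\left(-\frac{\eta^2\mu}{1300\kappa^2}\right).$$
If $D>\eta U$, then $R$ misses all disguised points with probability at most $e^{-\eta\mu}$. Since $\kappa\ge1$, each of the three exceptional probabilities is at most $\exp(-\mu e^{-310\kappa})$. ☐

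**Theorem 7.** *Let $n\ge2\log q+4$ and $\sigma=3\log q-n\ge12\log\log q$. Put $\mu=\lceil2000q^2/\sigma\rceil$. With high probability, a uniformly random set of $7\mu$ words of length $n$ is not $q$-shattered.*

*Proof.* Put $K=2q^2$. For large $q$ we have $\mu\le K$, so $7\mu\le2^n$. Let $N_0$ be a $(\mu/2^n)$-random subset of $B_n$. By (1), with high probability $|N_0|\le2\mu$ and $N_0$ is $k$-blocking for
$$k=\lceil n2^n/\mu\rceil=O(q2^{-\sigma}\log^2q).$$
In that case $\Omega=B_n\setminus N_0$ has at least $4K$ elements. Choose $N$ and $R$ in $\Omega$ as in Lemma 3, and let $S=N_0\cup N\cup R$.

If $S$ is $q$-shattered, some $q$-state NFA rejects $N_0\cup N$ and accepts $R\setminus N$. So, for one of the families in Lemma 2, the cells disjoint from $N$ cover $R\setminus N$.

Here $\kappa\le\sigma/1000$, so $e^{-310\kappa}\ge2^{-\sigma/2}$. Also $\mu\ge q^2/\log q$. Apply Lemma 3 to each family, restricted to $\Omega$. The probability that $S$ is shattered is at most
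$$3\exp\Big(O(q^22^{-\sigma}\log^4q)-q^22^{-\sigma/2}/\log q\Big).$$
This tends to zero because $\log^6q\le 2^{\sigma/2}\le\sqrt q$.

With high probability $|S|\le7\mu$. The sampling procedure is invariant under permutations of $B_n$. Adding uniformly random further words therefore gives a uniform set of size $7\mu$, and a superset of an unshattered set is unshattered. ☐

Theorem 7 and the counting bound $2q^2+q$ give the upper bound in Theorem 2(c).

*Proof of Theorem 2(a).* At length $\lceil2\log q\rceil+4$, Theorem 7 gives an unshattered set $S$ of size $O(q^2/\log q)$. For longer words we pad, as in the extended version of [10]. If $S0^j$ were $q$-shattered then so would $S$ be: declare accepting the states from which $0^j$ is accepted. ☐

## Shattering most sets

As $n$ approaches $3\log q$, a word becomes long enough to pass through two adjustable transitions. This gives the lower bound in Theorem 2(c). In this section $S$ is a uniformly random $m$-element subset of $B_n$. Any $j$ given words all belong to $S$ with probability at most $(m/2^n)^j$.

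**Theorem 8.** *If $n\ge2\log q+4$ and $\sigma=3\log q-n\ge12\log\log q$, then $VC^{\rm typ}_{n,q}=\Omega(q^2/\sigma)$.*

*Proof.* Put
$$d=\lfloor\log q\rfloor-4,\quad k=\lceil5\sigma\rceil,\quad\theta=\lfloor q/(32k)\rfloor,\quad m=2^{d-1}\theta .$$
Each word of length $d$ begins $\theta/2$ members of $S$ on average. By the Chernoff bound for sampling without replacement, with high probability none begins more than $\theta$. Then $H<2^d$ in Theorem 4. So $q/2$ states realize every subset of $S\setminus E$, where $|E|<q^22^{-5\sigma}$.

If $\sigma\ge\frac25\log q$, then $E$ is empty and we are done. Otherwise, by taking a union of two automata, it suffices to realize every $F\subseteq E$ with $q/4+o(q)$ states.

Write words as $xyz$ with $|x|=|z|=d$. There are $O(q2^{-\sigma})$ middle parts $y$. Let $G_y$ be the bipartite graph on two copies of $B_d$ that has an edge $(x,z)$ when $xyz\in S$. Put $p=m/2^n\le2^\sigma/q$. With high probability all these graphs have the following two properties.

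1. *Every degree is at most $2^\sigma$.* Since $2^dp\le2^\sigma/16$, a given vertex fails with probability at most $(e/16)^{2^\sigma}=q^{-\omega(1)}$.
2. *Every nonempty set of $v\le q2^{-2\sigma}$ vertices spans fewer than $3v$ edges.* A failure requires $v\ge12$. For given $y$ and $v$ it has probability at most
$$\binom qv\binom{v^2}{3v}p^{3v}\le(3v^22^{3\sigma}/q^2)^v\le q^{-9}.$$
For the last inequality, the base is at most $3q^{-4/5}\log^2q$ when $v\le\log q$, and at most $3\cdot2^{-\sigma}$ for larger $v$.

Let $W_y$ be the set of endpoints of the edges of $G_y$ that come from $E$. Let $\Gamma_y$ be the graph on $W_y$ formed by the edges that come from $S\setminus F$. At most $2q2^{-3\sigma}$ values of $y$ have $|W_y|>q2^{-2\sigma}$. Put $\delta_y=2^\sigma$ for these, and $\delta_y=5$ for the others. By the two properties, $W_y$ can be ordered so that every vertex has at most $\delta_y$ later neighbours in $\Gamma_y$.

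We cover the nonadjacent pairs of $\Gamma_y$ by independent sets, as in [11]. Mark each vertex independently with probability $1/(2\delta_y)$, and keep the marked vertices having no marked later neighbour. This set is independent, and it contains any given nonadjacent pair with probability at least $1/(16\delta_y^2)$. So $O(\delta_y^2\log q)$ independent sets cover all such pairs.

Take a prefix tree and a suffix tree of depth $d$. For each $y$ and each of its independent sets $I$, add a path reading $y$. Add $\varepsilon$-moves into this path from the prefix leaves in $I$, and out of it to the suffix leaves in $I$. The resulting automaton accepts $F$ and rejects $S\setminus F$. The trees have at most $q/4$ states, and the paths have
$$O\big(n\log q\,(q2^{-\sigma}+q2^{-3\sigma}2^{2\sigma})\big)=o(q)$$
states. ☐

For longer words we store a labelling on the vertices of a sparse random graph, an idea from perfect hashing [6]. Call a simple bipartite graph *flexible* if, for every set $F$ of its edges, there is a map $f$ from its vertices to $\mathbb Z_4$ such that an edge $(x,z)$ is in $F$ exactly when $f(x)+f(z)\in\{0,1\}$.

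**Lemma 4.** Suppose that in a random simple bipartite graph on $V$ vertices, any $j$ given edges are all present with probability at most $p^j$, where $Vp\le1/2$. Then the graph is flexible with probability at least $1-6p$.

*Proof.* A component with two cycles contains a path together with two more edges, each joining an end of the path to a vertex of the path. The expected number of such subgraphs is at most $\sum_vv^2V^vp^{v+1}\le6p$.

Suppose that every component has at most one cycle. Each edge has two consecutive permitted values, namely $\{0,1\}$ or $\{2,3\}$. A cycle has even length at least $4$, so its values can be chosen with alternating sum $0$ modulo $4$. We can then solve for $f$ on the cycles and extend it along the trees. ☐

**Theorem 9.** *If $n\ge3\log q+12\log\log q$, then $VC^{\rm typ}_{n,q}=\Omega(q^2)$.*

*Proof.* Put $\ell=\lfloor\log q\rfloor-6$, $Z=2^\ell$ and $m=\lfloor Z^2/100\rfloor$.

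*Case 1: $n\ge4\ell$.* Regard the first $4\ell$ letters of each word of $S$ as an edge between two copies of $B_{2\ell}$. The probability that two words give the same edge is at most $m^2/Z^4\le10^{-4}$. By Lemma 4 with $p=m/Z^4$, the graph is flexible with high probability. Any subset of $S$ is then realized by a language
$$\bigcup_{c\in\mathbb Z_4}\{x:f(x)=c\}\,\{z:c+f(z)\in\{0,1\}\}\,\{0,1\}^*.$$
Prefix and suffix trees accept this language with $32Z+O(1)\le q$ states.

*Case 2: $n<4\ell$.* Let $r=\lceil2\log\log q\rceil$. Consider two windows of $3\ell$ positions, one starting at position $1$ and one at position $r+1$. For each window and each $y\in B_\ell$, form a bipartite graph on two copies of $B_\ell$. It has an edge $(x,z)$ if some word of $S$ shows $xyz$ in that window. By Lemma 4 with $p=m/Z^3$, all $2Z$ graphs are flexible with probability at least $0.88$.

Fix $F\subseteq S$ and a window. Select the edges for which all corresponding words of $S$ lie in $F$, and take maps $f_y$ realizing these selections. Build an automaton from a prefix tree, a suffix tree, both of depth $\ell$, and states $(y,c)\in B_\ell\times\mathbb Z_4$. Its further moves are
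$$x\xrightarrow{\ \varepsilon\ }(y,f_y(x)),\qquad (au,c)\xrightarrow{\ a\ }(ua,c),\qquad (y,c)\xrightarrow{\ \varepsilon\ }z\ \text{ if }c+f_y(z)\in\{0,1\}.$$
Here $x$ and $z$ are leaves, $a$ is a letter and $u\in B_{\ell-1}$. Add paths that skip the letters before and after the window.

An accepting run of length $n$ makes exactly $\ell$ moves of the middle kind. Starting from $(y,c)$, these moves read $y$ and return to $(y,c)$. So the automaton rejects $S\setminus F$, and it accepts every word of $F$ whose window is shared by no other word of $S$. The two windows together require $16Z+O(n)$ states.

It remains to accept the words of $F$ that share each of their two windows with some other word of $S$. The two other words may be different or equal, so the expected number of such words in $S$ is at most
$$\frac{m^3}{Z^6}+\frac{m^2}{Z^32^r}=O(q/\log^2q).$$
By Markov's inequality, with high probability we can give each of them its own path using $q/4$ states in all.

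In both cases $S$ is $q$-shattered with probability greater than $1/2$. ☐

This completes the proof of Theorem 2.

## Unshatterable sets of long words

For Theorem 3 we encode words so that an automaton can make use of only a small fraction of its $2q^2$ possible transitions. Put $\beta_0=00110$, $\beta_1=11001$ and
$$\psi(c_1\cdots c_r)=01\,\beta_{c_1}\,01\,\beta_{c_2}\,01\cdots\beta_{c_r}\,01 .$$
The map $\psi$ is injective, and each $\beta_c$ contains all four words of length two.

In the next two lemmas an NFA may have any set of initial states. We write $M_u$ for the relation on states induced by the word $u$, and compose relations from left to right. A *matching* is a relation that is a partial bijection.

**Lemma 5.** Let $M$ have at most $q$ states, and let $\pi_b\subseteq M_b$ be a matching for each letter $b$. Put $D_{ab}=M_aM_b\setminus M_a\pi_b$. Then all but at most $4q+\sum_{a,b}|D_{ab}|$ transitions can be deleted without changing $L(M)$.

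*Proof.* Keep the transitions in $\pi_0$ and $\pi_1$. For each letter $b$ and each state reached by the word $b$, keep one $b$-transition into it from an initial state. For each $(s,s'')\in D_{ab}$, choose a path $s\xrightarrow a s'\xrightarrow b s''$ and keep its second transition.

We show by induction on length that every word reaches the same states as before. This is clear for lengths $0$ and $1$. Suppose that $uab$ reaches $s''$ in $M$, passing through $s$ after $u$. The pair $(s,s'')$ lies in $M_a\pi_b$ or in $D_{ab}$. In either case there is a state $s'$ with $(s,s')\in M_a$ whose $b$-transition to $s''$ was kept. By induction, $ua$ still reaches $s'$. ☐

**Lemma 6.** For $2\le J\le q$, the number of languages $\{u:\psi^J(u)\in L(M)\}$, as $M$ ranges over $q$-state NFAs, is at most $2^{O(q^2\log J/J)}$.

*Proof.* Let $M$ have $r\le q$ states. Take maximum matchings $\pi_b\subseteq M_b$, and put $\nu=\min_b|\pi_b|$ and $e(M)=\min_b|M_b|$.

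By König's theorem, one of the relations $M_b$ has a vertex cover of size $\nu$, each vertex of which lies on exactly one edge of $\pi_b$. Route every edge of this relation through a covering vertex. This factors it as $PQ$ through a set of size $\nu$, and both $P$ and $Q$ contain matchings of size $\nu$. Consequently $M_{01}=P'Q'$, where $(P',Q')$ is $(P,QM_1)$ or $(M_0P,Q)$.

Define a $\nu$-state NFA $M'$ by
$$M'_c=Q'M_{\beta_c}P'.$$
Its initial states are the images under $P'$ of the initial states of $M$. Its accepting states are the preimages under $Q'$ of the accepting states of $M$. Then $L(M')=\psi^{-1}(L(M))$.

Each $M'_c$ is a product of eight relations between sets of size at most $r$, and each factor contains a matching of size $\nu$. Composing on either side with such a factor reduces the size of a relation by at most $(r-\nu)q$, because pairs with a matched endpoint are mapped injectively. Every product $M_aM_b$ occurs as two consecutive factors. Hence
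$$e(M')\ge|M_aM_b|-6(r-\nu)q,\qquad |M_a\pi_b|\ge e(M)-(r-\nu)q,$$
and therefore, for all $a,b$,
$$|D_{ab}|\le e(M')-e(M)+7(r-\nu)q.$$

Repeat the construction $J$ times. The right-hand sides telescope to at most $8q^2$, so one of them is at most $8q^2/J$. By Lemma 5, for some $j<J$ the language $\psi^{-j}(L(M))$ has an NFA with at most $q$ states and at most $32q^2/J+4q\le36q^2/J$ transitions. This NFA and $j$ determine $\psi^{-J}(L(M))$. The number of possibilities is at most
$$J\,4^q\sum_{i\le36q^2/J}\binom{2q^2}{i}=2^{O(q^2\log J/J)}.\qquad ☐$$

*Proof of Theorem 3.* Let $\ell=\lceil2.1\log q\rceil$ and $\Psi=\psi^J$. For $u\in B_\ell$, the word $\Psi(u)$ consists of $\ell$ blocks of length $7^J$, the $j$th depending only on $u_j$, followed by a fixed tail. Its length $n_0$ satisfies
$$n_0\le7^J(\ell+1)\le\min(n,q^{0.1}).$$
By padding, it suffices to find a small unshattered subset of $\Psi(B_\ell)$.

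Choose $\Lambda=C_1q^2\log J/J$, with $C_1\ge1$ constant, so that $2^\Lambda$ bounds the count in Lemma 6 for $2q$ states. Put $\mu=\lceil40\Lambda/\log q\rceil$. Then $q^2/\log^2q\le\mu\le q^2$.

Let $k=\lceil\ell2^\ell/\mu\rceil\le q^{0.11}$. The calculation in (1) gives $N_0\subseteq B_\ell$, of size at most $2\mu$, that meets $XcY$ whenever $c$ is a letter, $X\subseteq B_{j-1}$, $Y\subseteq B_{\ell-j}$ and $|X|=|Y|=k$.

Let $M$ be a $q$-state NFA rejecting $\Psi(N_0)$. We adapt Lemma 2. For each $0\le i\le n_0$, choose $j=j(i)$ so that the first $i$ letters of $\Psi(u)$ depend only on $u_1\cdots u_j$, and the remaining letters only on $u_j\cdots u_\ell$. Take $j(0)=1$ and $j(n_0)=\ell$. For a state $s$ and a letter $c$, define two sets:

- $X_{s,i,c}$ consists of the $x\in B_{j-1}$ for which the first $i$ letters of $\Psi(xc\cdots)$ can lead to $s$.
- $Y_{s,i,c}$ consists of the $y\in B_{\ell-j}$ for which the remaining letters of $\Psi(\cdots cy)$ are accepted from $s$.

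By the choice of $N_0$, one of these two sets has at most $k$ elements. Choose one witnessing path for every element of every set that has at most $k$ elements. The transitions on these paths, with the initial and accepting states of $M$, form an NFA $A$ with at most $4q(n_0+1)kn_0\le q^{1.4}$ transitions. There are at most $\exp(q^{1.5})$ NFAs of this size.

For such an $A$ and any triple $\tau=(s,a,s')$, let the cell $C_{A,\tau}$ consist of the $u\in B_\ell$ for which $\Psi(u)$ labels an accepting path made of transitions of $A$, then $\tau$, then transitions of $A$. On an accepting run of $M$ on $\Psi(u)$, take the largest $i<n_0$ with $|X_{s_i,i,u_{j(i)}}|\le k$. Exactly as in Lemma 2, this shows that
$$\{u\in B_\ell:\Psi(u)\in L(M)\}=\bigcup_{\tau\text{ a transition of }M}C_{A,\tau}.\tag{3}$$

Any union of cells of one $A$ is realized by two copies of $A$, with the chosen triples leading from the first copy to the second. So there are at most $2^\Lambda$ such unions altogether.

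Put $\eta=q^{-1/20}$. A union of density greater than $1-\eta$ is missed by $\mu$ uniform draws with probability at most $\eta^\mu\le2^{-2\Lambda}$. We may therefore fix a set $N_1$ of at most $\mu$ words that meets all such unions. Let $N=N_0\cup N_1$, and let $V_A$ be the union of the cells of $A$ that are disjoint from $N$.

Each $V_A$ omits at least $\eta2^\ell\ge q^{2.05}$ words, whereas $|N|\le3q^2$. So the complement of $V_A\cup N$ has density at least $\eta/2$. A further $\mu$ uniform draws miss it with probability at most $e^{-\eta\mu/2}\le\exp(-q^{1.9})$. Hence there is a set $R$ of at most $\mu$ words that meets this complement for every $A$.

By (3), no $q$-state NFA rejects $\Psi(N)$ and accepts $\Psi(R\setminus N)$. Thus $\Psi(N\cup R)$ is not $q$-shattered, and its size is at most
$$4\mu=O\left(\frac{q^2}{\log q}\cdot\frac{\log J}{J}\right).\qquad ☐$$

## References

[1] M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Trans. Inform. Theory*, 65, 2019. arXiv:1801.08590.

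[2] W. H. Bay, E. Price, and J. Scarlett. Optimal non-adaptive probabilistic group testing in general sparsity regimes. arXiv:2006.01325.

[3] A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. In *FOCS*, 1987.

[4] Z. Chase. Separating words and trace reconstruction. In *STOC*, 2021.

[5] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick. Optimal group testing. In *COLT*, 2020.

[6] Z. J. Czech, G. Havas, and B. S. Majewski. An optimal algorithm for generating minimal perfect hash functions. *Inform. Process. Lett.*, 43, 1992.

[7] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

[8] H. Gruber and M. Holzer. On the average state and transition complexity of finite languages. *Theoret. Comput. Sci.*, 387, 2007.

[9] Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Appl. Math.*, 74, 1997.

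[10] B. Kjos-Hanssen, C. J. Felix, S. Y. Kim, E. Lamb, and D. Takahashi. VC-dimensions of nondeterministic finite automata for words of equal length. Extended version: arXiv:2001.02309, 2021.

[11] D. Lokshtanov, F. Panolan, S. Saurabh, R. Sharma, and M. Zehavi. Covering small independent sets and separators with applications to parameterized algorithms. In *SODA*, 2018.

[12] N. Pippenger. Information theory and the complexity of Boolean functions. *Math. Systems Theory*, 10, 1977.

[13] N. Pippenger. On another Boolean matrix. *Theoret. Comput. Sci.*, 11, 1980.

[14] K. Romanik. Approximate testing and its relationship to learning. *Theoret. Comput. Sci.*, 188, 1997.

[15] Separating words with $O(n^{1/4+o(1)})$ states. Preprint, arXiv:2612.13417, 2026.
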